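# Maximal Monotonicity of the Algebraic Subdifferential in Banach Spaces and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic subdifferential of a convex function consists of all its linear subgradients, continuous or not. We prove that, for a proper lower semicontinuous convex function on a Banach space, it is maximal monotone with respect to the algebraic dual. No interior point is assumed, and any real valued convex function may be added. The proof rests on a sharp radial form of the Brøndsted–Rockafellar theorem. Among Fréchet spaces, the maximality theorem holds only in the normable ones. We also consider maximal monotone operators of type (NI) on a Banach space, a class containing all maximal monotone operators on reflexive spaces. Such an operator remains maximal with respect to the algebraic dual exactly when the affine hull of its domain is closed and of finite codimension. An application to algebraic dual problems is given.

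**Keywords** Algebraic subdifferential · Maximal monotone operator · Brøndsted–Rockafellar theorem · Automatic continuity

**Mathematics Subject Classification (2020)** 47H05 · 52A41 · 90C48

## 1 Preliminaries

We use the notation of Luc and Volle [10]. Let $X$ be a real vector space with algebraic dual $X'$. For $h:X\to\overline{\mathbb R}$ and $\varphi\in X'$ put $h^\#(\varphi):=\sup_x\{\varphi(x)-h(x)\}$ and $h^{\#\#}(x):=\sup_\varphi\{\varphi(x)-h^\#(\varphi)\}$. The algebraic subdifferential of $h$ is
$$\partial h(a):=\{\varphi\in X': h(x)\ge h(a)+\varphi(x-a)\ \ \forall x\in X\}$$
if $h(a)$ is finite, and is empty otherwise. For a subspace $Z$ we write $Z^\perp$ for its annihilator in $X'$. The indicator function of a set $B$ is $\delta_B$.

Operators are identified with their graphs. A pair $(x,\varphi)\in X\times X'$ is *monotonically related* to $T\subset X\times X'$ if
$$(\psi-\varphi)(y-x)\ge0\quad\text{for all }(y,\psi)\in T.$$
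The operator $T$ is monotone if each of its own pairs is so related. We call a monotone operator *algebraically maximal* if it contains every pair of $X\times X'$ monotonically related to it.

The operator $\partial h$ is always monotone. If $h$ is convex and real valued, then $\partial h(x)\neq\emptyset$ for all $x$ ([10], Lemma 3). Our main tool is the following sum rule ([10], Proposition 1 and Remark 6).

**Lemma 1** *If $f,g$ are proper convex functions and $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a linear subspace, then $\partial(f+g)(x)=\partial f(x)+\partial g(x)$ for all $x$.*

When $X$ is a Banach or Fréchet space, $X^*$ is its topological dual, $\partial^*h(x):=\partial h(x)\cap X^*$, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions. Without the word "algebraically", maximal monotonicity refers to $X\times X^*$. Part (a) of the next lemma is due to Brøndsted and Rockafellar [2], and part (b) to Rockafellar [14].

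**Lemma 2** *Let $X$ be a Banach space and $h\in\Gamma(X)$.*

(a) *The graph of $\partial^*h$ is nonempty, and $h(x)=\sup\{h(y)+\langle y^*,x-y\rangle:(y,y^*)\in\partial^*h\}$ for all $x$.*

(b) *The operator $\partial^*h$ is maximal monotone.*

*Example 1* Let $h(x)=\sum_n n^2x_n^2$ on $\ell^2$. Its domain is a subspace, so $\operatorname{dom}\partial h=\operatorname{dom}h$. The domain of $\partial^*h$ is the smaller subspace $\{x:\sum_n n^4x_n^2<\infty\}$. Thus $\partial^*h$ is not algebraically maximal.

A bounded subset $B$ of a Banach space is *$\sigma$-convex* if it contains $\sum_n\lambda_nb_n$ whenever $b_n\in B$, $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Bounded closed convex sets and their continuous linear images are $\sigma$-convex. The following facts are classical (compare [8]).

**Lemma 3** *Let $B$ be a nonempty bounded $\sigma$-convex subset of a Banach space, and let $Z$ be the subspace $\mathbb R_+(B-B)$.*

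(a) *The gauge of $B-B$ is a complete norm on $Z$. If $Z$ is closed, this norm is equivalent to the original one.*

(b) *A linear functional that is bounded above on $B$ is continuous on $Z$ for this gauge.*

*Proof* (a) The set $U=B-B$ is bounded, symmetric and $\sigma$-convex, so its gauge is a norm stronger than the original one. A series $\sum2^{-n}u_n$ with $u_n\in U$ has its $N$-th remainder in $2^{-N}U$. Hence it converges for the gauge, which proves completeness. The second assertion follows from the open mapping theorem.

(b) Let $\varphi\le M$ on $B$, with $M\ge0$. Suppose that $\varphi(b_n)\le-4^n$ for some $b_n\in B$. For each $n$, the point $b=\sum_m2^{-m}b_m$ equals $2^{-n}b_n+(1-2^{-n})b_n'$ with $b_n'\in B$. Then $\varphi(b)\le M-2^n$ for all $n$, which is absurd. So $\varphi$ is bounded on $B$, and hence on $U$. □

For $h\in\Gamma(X)$ put $Z_h:=\operatorname{span}(\operatorname{dom}h-\operatorname{dom}h)$. Given $a\in\operatorname{dom}h$ and $r>0$, the set
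$$B:=\{x:\|x-a\|\le r,\ h(x)\le h(a)+1\}\tag{1}$$
is bounded, closed and convex. It contains an initial part of every segment from $a$ to a point of $\operatorname{dom}h$. Therefore
$$Z_h=\mathbb R_+(B-B).\tag{2}$$

*Remark 1* The operator $\partial h$ is the ordinary subdifferential for the finest locally convex topology. In infinite dimension this topology is not normable, so Lemma 2 does not apply to it. The maximality theorems for locally convex spaces that we know require the function or its conjugate to have a point of continuity (see Minty [13] and Correa, Hantoute and Pérez-Aros [3]). For the pair $(X,X')$, this forces $\operatorname{dom}h$ to have a core point or to be finite dimensional. Both conditions already fail when $\operatorname{dom}h=\ell^2_+$. Work on algebraic duality such as [6, 9, 10] is concerned with duality relations, and we have not found the maximality question in the literature.

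Our purpose is to decide whether Rockafellar's theorem holds for the algebraic subdifferential. Section 2 produces algebraic subgradients along segments. Section 3 gives a positive answer in Banach spaces and shows its limits. Section 4 determines when an operator of type (NI) with values in $X^*$ is already algebraically maximal. Section 5 treats the dual problems of [10].

## 2 Algebraic Subdifferentiability along Segments

A discontinuous functional need not respect norm convergence, but it does respect convergence within a finite dimensional subspace. We therefore look for points of subdifferentiability on prescribed families of segments.

**Theorem 1** *Let $X$ be a Banach space and $h\in\Gamma(X)$. Let $(u_n)$ be a sequence in $\operatorname{dom}h$ and $(t_n)$ a sequence in $(0,1]$. Then the points $w\in\operatorname{dom}h$ such that*
$$\partial h\big((1-t_n)u_n+t_nw\big)\ne\emptyset\quad\text{for all }n$$
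*are dense in $\operatorname{dom}h$.*

*Proof* Fix $a\in\operatorname{dom}h$ and $r>0$, and define $B$ by (1). We find such a point $w$ in $B$. Put
$$h_n(x):=h\big((1-t_n)u_n+t_nx\big).$$
Then $h_n\in\Gamma(X)$ and $B\subset\operatorname{dom}h_n\subset a+Z_h$. On $B$ the function $h_n$ is bounded above by convexity, and bounded below because it has a continuous affine minorant. Choose $c_n>0$ with $c_n\sup_B|h_n|\le2^{-n}$, and let
$$H:=\sum_nc_nh_n\ \text{ on }B,\qquad H:=+\infty\ \text{ outside }B.$$
The series converges uniformly on the closed set $B$, so $H\in\Gamma(X)$. By Lemma 2(a) there is $w\in B$ with $\partial H(w)\neq\emptyset$.

Fix $n$, and define $H_n$ like $H$ but with the $n$-th term omitted. Then $H=c_nh_n+H_n$, $\operatorname{dom}H_n=B$, and
$$B-B\subset\operatorname{dom}h_n-\operatorname{dom}H_n\subset Z_h.$$
By (2), Lemma 1 applies and gives $\partial h_n(w)\ne\emptyset$. Finally, $\partial h_n(w)=t_n\,\partial h((1-t_n)u_n+t_nw)$. □

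**Corollary 1** *Let $X$ be a Banach space, $h\in\Gamma(X)$ and $u\in\operatorname{dom}h$. There is $w\in\operatorname{dom}h$ such that*
$$\partial h\big(u+t(w-u)\big)\neq\emptyset\quad\text{for every rational }t\in(0,1].\tag{3}$$
*If $Z_h$ is closed, then $\partial h=\partial^*h+Z_h^\perp$, so that (3) also holds for $\partial^*h$.*

*Proof* Apply Theorem 1 with $u_n=u$ and with $(t_n)$ enumerating the rationals of $(0,1]$.

Now let $Z_h$ be closed and $\psi\in\partial h(x)$. Then $\psi$ is bounded above on the set (1), so it is continuous on $Z_h$ by Lemma 3. Any continuous linear extension $x^*$ of $\psi|_{Z_h}$ belongs to $\partial^*h(x)$, and $\psi-x^*\in Z_h^\perp$. The reverse inclusion is clear. □

*Remark 2* The Brøndsted–Rockafellar theorem [2] gives norm density of $\operatorname{dom}\partial^*h$ in $\operatorname{dom}h$, with no control on the direction of approach. By (3), $\operatorname{dom}\partial h$ is dense in $\operatorname{dom}h$ for every vector topology on $X$, and so is $\operatorname{dom}\partial^*h$ when $Z_h$ is closed. This closedness cannot be dropped. In Example 1, a line through a point outside the subspace $\operatorname{dom}\partial^*h$ meets that subspace at most once.

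The rationals in (3) cannot be replaced by any uncountable set, even if $X$ is a Hilbert space and $Z_h=X$.

*Example 2* Partition $\mathbb N$ into sets $I_n$ with $4^n$ elements, and define on $\ell^2$
$$h(x):=-\sum_n\min_{k\in I_n}x_k\ \text{ if }x\in\ell^2_+,\qquad h(x):=+\infty\ \text{ otherwise}.$$
On $\ell^2_+$ the $n$-th minimum lies in $[0,2^{-n}\|x\|]$, so $h\in\Gamma(\ell^2)$.

Suppose that $x\in\ell^2_+$ has pairwise distinct coordinates. Let $k(n)$ be the minimizing index in $I_n$, and put $d=\sum_ne_{k(n)}/n\in\ell^2$. Along $d$, the $n$-th minimum is nondecreasing and has initial slope $1/n$. Hence $h'(x;d)=-\infty$ and $\partial h(x)=\emptyset$.

Take $u=(1/k)_k$. On a line through $u$, two given coordinates agree at one point at most. Thus every line through $u$ meets $\operatorname{dom}\partial h$ in a set that is at most countable.

Theorem 1 also gives an integration result in which one function needs to be semicontinuous only along lines.

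**Corollary 2** *Let $X$ be a Banach space and $h\in\Gamma(X)$. Let $k$ be a proper convex function that is lower semicontinuous on every line. If $\partial h\subset\partial k$, then $k=h+c$ for some $c\in\mathbb R$.*

*Proof* Given $u,u'\in\operatorname{dom}h$, Theorem 1 provides one point $w$ satisfying (3) for both. The restrictions of $h$ and $k$ to $[u,w]$ have a common subgradient at each rational parameter in $(0,1]$. Their right derivatives therefore agree on the open segment. By convexity and lower semicontinuity, $k-h$ is constant on the closed segment. The same holds on $[u',w]$.

Hence $k=h+c$ on $\operatorname{dom}h$ for some constant $c$. Lemma 2(a) and the inclusion $\partial^*h\subset\partial k$ now give $k\ge h+c$ on $X$, so equality holds everywhere. □

## 3 Maximal Monotonicity of the Algebraic Subdifferential

A subgradient of the restriction of $h$ to a line need not extend to a subgradient of $h$. It can, however, be approximated by subgradients taken at points of a single plane.

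**Lemma 4** *Let $X$ be a Banach space, $h\in\Gamma(X)$, $a\in\operatorname{dom}h$, $u\in X$ and $\xi\in\mathbb R$. Assume that*
$$h(a+su)\ge h(a)+s\xi\quad\text{for all }s\in\mathbb R.\tag{4}$$
*Then there exist $d\in X$, reals $s_n\to0$ and $\psi_n\in\partial h(a+s_nu+d/n)$ such that $\psi_n(u)\to\xi$ and $\sup_n\psi_n(d)<+\infty$.*

*Proof* Put
$$k(y):=\min_{|s|\le1}\{h(y+su)-s\xi+s^2\}.$$
Since $[-1,1]$ is compact, the minimum is attained and $k\in\Gamma(X)$. By (4), $k(a)=h(a)$. Corollary 1 gives $d$ with $a+d\in\operatorname{dom}k$, and $\psi_n\in\partial k(y_n)$ at the points $y_n:=a+d/n$.

Convexity and lower semicontinuity yield $k(y_n)\to k(a)$. The inequality
$$(1-1/n)\,\psi_n(d)\le k(a+d)-k(y_n)$$
then shows that $\psi_n(d)$ is bounded above.

Let $s_n$ attain the minimum defining $k(y_n)$, and put $z_n:=y_n+s_nu$. Any cluster point $s$ of $(s_n)$ satisfies $h(a+su)-s\xi+s^2\le h(a)$, so $s=0$ by (4). Thus $s_n\to0$.

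For all $z\in X$ and $|s|\le1$,
$$h(z)-s\xi+s^2\ \ge\ k(z-su)\ \ge\ h(z_n)-s_n\xi+s_n^2+\psi_n(z-z_n)-(s-s_n)\psi_n(u).$$
Taking $s=s_n$ gives $\psi_n\in\partial h(z_n)$. Taking $z=z_n$ shows that $s_n$ minimizes $s^2+s(\psi_n(u)-\xi)$ on $[-1,1]$. Hence $\psi_n(u)=\xi-2s_n$ for large $n$. □

We can now prove the main result.

**Theorem 2** *Let $X$ be a Banach space, $h\in\Gamma(X)$, and let $g:X\to\mathbb R$ be any convex function. Then $\partial(h+g)$ is algebraically maximal. In particular, $\partial h$ is algebraically maximal.*

*Proof* Put $f=h+g$, and let $(x,\varphi)\in X\times X'$ be monotonically related to $\partial f$. Replacing $h$ by $h(x+\cdot)$ and $g$ by $g(x+\cdot)-\varphi$, we may assume that $(x,\varphi)=(0,0)$. Thus
$$\chi(z)\ge0\quad\text{for all }(z,\chi)\in\partial f,\tag{5}$$
and we must show that $0$ minimizes $f$.

Suppose that $f(u)<f(0)$ for some $u$. The function $g$ is continuous on finite dimensional subspaces. So, for some $\varepsilon>0$, the function
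$$\theta(s):=h(su)+g\big((s+\varepsilon)u\big)$$
belongs to $\Gamma(\mathbb R)$ and satisfies $\theta(1)<\theta(0)$. Since $\partial\theta$ is maximal monotone and $0\notin\partial\theta(0)$, there is $(s,\eta)\in\partial\theta$ with $s\eta<0$. If $s<0<\eta$, then $\theta$ is nondecreasing on $[s,+\infty)$, contrary to $\theta(1)<\theta(0)$. Hence $\eta<0<s$.

By Lemma 1, $\eta=\xi+\zeta$, where $\xi$ is a subgradient of $r\mapsto h(ru)$ at $s$ and $\zeta$ is a subgradient of $r\mapsto g(ru)$ at $s+\varepsilon$. Apply Lemma 4 at $a=su$. We obtain points $z_n=(s+s_n)u+d/n$ and $\psi_n\in\partial h(z_n)$ with
$$\limsup_n\psi_n(z_n)\le s\xi.$$

Choose $\gamma_n\in\partial g(z_n)$. As $g$ is continuous on $\operatorname{span}\{u,d\}$,
$$\frac\varepsilon s\,\gamma_n(z_n)\le g\big((1+\varepsilon/s)z_n\big)-g(z_n)\longrightarrow g\big((s+\varepsilon)u\big)-g(su)\le\varepsilon\zeta.$$
Consequently $\limsup_n(\psi_n+\gamma_n)(z_n)\le s\eta<0$. Since $\psi_n+\gamma_n\in\partial f(z_n)$, this contradicts (5). □

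*Remark 3* Lemma 4 plays the role that Zagrodny's approximate mean value theorem [18] plays in a well known proof of Lemma 2(b). The new feature is that all the points $z_n$ lie in one plane, which allows $g$ and $\varphi$ to be discontinuous.

Theorem 2 characterizes Banach spaces among Fréchet spaces.

**Proposition 1** *For a Fréchet space $X$ the following conditions are equivalent:*

(i) *$X$ is normable;*

(ii) *$\partial h$ is algebraically maximal for every $h\in\Gamma(X)$;*

(iii) *every $h\in\Gamma(X)$ has an algebraic subgradient at some point.*

*Proof* Theorem 2 gives (i) ⇒ (ii). The empty operator is not maximal, which gives (ii) ⇒ (iii).

If $X$ is not normable, Eidelheit's theorem [4] provides a continuous linear surjection $Q=(q_n)_n:X\to\mathbb R^{\mathbb N}$. The function
$$h(x):=\sum_ne^{-q_n(x)}\tag{6}$$
belongs to $\Gamma(X)$. Given $x\in\operatorname{dom}h$, choose $d$ with $q_n(d)=e^{q_n(x)}$ for all $n$. Along $d$, each term of (6) decreases and has initial slope $-1$. Hence $h'(x;d)=-\infty$, and (iii) fails. □

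*Remark 4* Functions without continuous subgradients on Fréchet spaces go back to [2]. Formula (6) also shows that lower semicontinuity in Theorem 2 cannot be weakened to $h=h^{\#\#}$. Indeed, an infinite dimensional Banach space has algebraic dimension at least the continuum, so it admits a linear surjection $Q$ onto $\mathbb R^{\mathbb N}$. The function (6) is then a supremum of affine functions, and its algebraic subdifferential is empty.

## 4 Algebraic Maximality of Maximal Monotone Operators

Let $X$ be a Banach space and let $T\subset X\times X^*$ be maximal monotone. We ask whether a discontinuous functional can be added to its graph without destroying monotonicity.

The Fitzpatrick function [5] of $T$ is the convex function
$$F_T(x,x^*):=\langle x^*,x\rangle-\inf_{(y,y^*)\in T}\langle y^*-x^*,y-x\rangle.$$
It is lower semicontinuous for the product of the norm and weak\* topologies, and it equals $\langle x^*,x\rangle$ on $T$. Let $D(T)$ be the projection of $\operatorname{dom}F_T$ on $X$.

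The operator $T$ is *of type (NI)* [15] if
$$\inf_{(y,y^*)\in T}\langle y^*-x^*,y-x^{**}\rangle\le0\quad\text{for all }(x^*,x^{**})\in X^*\times X^{**}.$$
This class contains every maximal monotone operator on a reflexive space and every $\partial^*h$ with $h\in\Gamma(X)$ [7, 15]. It is stable under translations and positive scalings of either variable. We need two results of Marques Alves and Svaiter [11, 12] and of Voisei and Zălinescu [16].

**Lemma 5** *Let $S,T$ be maximal monotone operators of type (NI) on a Banach space $X$.*

(a) *If $\lambda>0$ and $\inf_{(y,y^*)\in T}\langle y^*-x^*,y-x\rangle>-\lambda^2$, then some $(y,y^*)\in T$ satisfies $\|y-x\|\le\lambda$ and $\|y^*-x^*\|\le\lambda$.*

(b) *If $\mathbb R_+(D(S)-D(T))=X$, then $S+T$ is maximal monotone of type (NI).*

The next lemma is a quantitative analogue of Theorem 1.

**Lemma 6** *Let $T$ be maximal monotone of type (NI) on a Banach space $X$, with $(0,0)\in T$ and $\operatorname{span}\operatorname{dom}T=X$. There is a closed convex subset $B$ of the unit ball, with $\mathbb R_+(B-B)=X$, that has the following property. For every sequence $(u_n)$ in $B$ there exist $w\in B$, $C>0$ and*
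$$a_n^*\in T\Big(\frac{u_n+w}2\Big)\quad\text{with}\quad\|a_n^*\|\le C2^n\quad\text{for all }n.$$

*Proof* Let $B$ be the projection on $X$ of
$$\{(b,b^*):\|b\|\le1,\ \|b^*\|\le1,\ F_T(b,b^*)\le1\}.$$
It is convex, and it is closed because the dual unit ball is weak\* compact. Since $F_T(0,0)=0$, we have $0\in B$, and convexity gives $\operatorname{dom}T\subset\mathbb R_+B$. Hence $\mathbb R_+(B-B)=X$. By Lemma 3, $B-B$ is a neighborhood of $0$.

If $b,y\in B$, $y^*\in T(y)$, and $b^*$ is associated with $b$ as above, then
$$\langle y^*,b-y\rangle\le F_T(b,b^*)-\langle b^*,y\rangle\le2.$$
Define $T_n(z):=2^{-n}T((u_n+z)/2)$. These operators are maximal monotone of type (NI). Since $(u_n+B)/2\subset B\subset D(T)$, we have $B\subset D(T_n)$ and
$$\langle z^*,b-z\rangle\le4\cdot2^{-n}\quad\text{for }b,z\in B,\ z^*\in T_n(z).\tag{7}$$

Put $S_0:=\partial^*\delta_B$ and $S_n:=S_{n-1}+T_n$. Then $\operatorname{dom}S_n\subset B$, and (7) gives $F_{S_n}(b,0)\le4$ for $b\in B$. So $B\subset D(S_n)$. By Lemma 5(b) and induction, every $S_n$ is maximal monotone of type (NI).

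We now construct $(w_n,r_n)\in S_n$, starting from $(w_0,r_0)=(0,0)$. Given $(w_{n-1},r_{n-1})\in S_{n-1}$, the monotonicity of $S_{n-1}$ and (7) yield
$$\langle z^*-r_{n-1},z-w_{n-1}\rangle\ge-4\cdot2^{-n}\quad\text{for all }(z,z^*)\in S_n.$$
By Lemma 5(a) there is $(w_n,r_n)\in S_n$ with both $\|w_n-w_{n-1}\|$ and $\|r_n-r_{n-1}\|$ at most $3\cdot2^{-n/2}$. Thus $(w_n)$ converges to some $w\in B$, and $R:=\sup_n\|r_n\|$ is finite.

Write $r_N=\sum_{n=0}^Ns_{N,n}$, with $s_{N,0}\in S_0(w_N)$ and $s_{N,n}\in T_n(w_N)$ for $n\ge1$. For $b\in B$ we have $\langle s_{N,0},b-w_N\rangle\le0$. Applying (7) to the $n$-th term, and then to all the other terms, gives
$$-2R-4\le\langle s_{N,n},b-w_N\rangle\le4\qquad(1\le n\le N).$$
The functionals $s_{N,n}$ are therefore uniformly bounded on $B-B$. Hence $\|s_{N,n}\|\le C$ for a constant $C$ independent of $n$ and $N$.

Let $s_n$ be a weak\* cluster point of $(s_{N,n})_{N\ge n}$. Since $w_N\to w$ in norm, $(w,s_n)$ is monotonically related to $T_n$, so it belongs to $T_n$. Take $a_n^*=2^ns_n$. □

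**Theorem 3** *Let $T$ be a maximal monotone operator of type (NI) on a Banach space $X$, and let $Z:=\operatorname{span}(\operatorname{dom}T-\operatorname{dom}T)$.*

(a) *If $Z$ is closed, then the operator $x\mapsto T(x)+Z^\perp$ is algebraically maximal.*

(b) *$T$ is algebraically maximal if and only if $Z$ is closed and of finite codimension.*

*Proof* After a translation, $(0,0)\in T$. The operator $T+Z^\perp$ is always monotone.

(a) Suppose first that $Z=X$, and take $B$ from Lemma 6. Let $(x,\varphi)\in X\times X'$ be monotonically related to $T$. If $\varphi$ is not bounded above on $B$, choose $u_n\in B$ with $\varphi(u_n)\ge4^n$. Let $w$, $C$ and $a_n^*$ be given by Lemma 6, and put $a_n=(u_n+w)/2$. Then
$$\tfrac12\big(4^n+\varphi(w)\big)-\varphi(x)\le\varphi(a_n-x)\le\langle a_n^*,a_n-x\rangle\le C2^n(1+\|x\|),$$
which fails for large $n$. So $\varphi$ is bounded above on $B$. By Lemma 3 it is continuous, and therefore $(x,\varphi)\in T$.

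In general, put $T_Z:=\{(y,y^*|_Z):(y,y^*)\in T\}$. By the Hahn–Banach theorem and the canonical inclusion $Z^{**}\subset X^{**}$, this operator is maximal monotone of type (NI) on $Z$. Let $(x,\varphi)$ be monotonically related to $T+Z^\perp$. Testing against the pairs $(0,\zeta)$ with $\zeta\in Z^\perp$ shows that $x\in Z$. The first case then gives $\varphi|_Z\in T_Z(x)$, that is, $\varphi\in T(x)+Z^\perp$.

(b) If $Z$ is closed and of finite codimension, then $Z^\perp\subset X^*$. Maximality gives $T+Z^\perp=T$, and (a) applies.

Conversely, if $T$ is algebraically maximal, then $T+Z^\perp=T$, so $Z^\perp\subset X^*$. Thus $Z$ is an intersection of kernels of continuous functionals and is closed. Every linear functional on the Banach space $X/Z$ is continuous, so $X/Z$ is finite dimensional. □

For functions in $\Gamma(X)$, algebraic maximality of $\partial^*h$ is exactly the hypothesis on conjugates used in Lemma 4 of [10].

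**Corollary 3** *Let $X$ be a Banach space and $h\in\Gamma(X)$. The following conditions are equivalent:*

(i) *$Z_h$ is closed and of finite codimension;*

(ii) *$\operatorname{dom}h^\#\subset X^*$;*

(iii) *$\partial^*h$ is algebraically maximal.*

*Proof* Every element of $\operatorname{dom}h^\#$ is bounded above on the set (1), so Lemma 3 gives (i) ⇒ (ii). Under (ii) we have $\partial^*h=\partial h$, and Theorem 2 gives (iii). Under (iii) we have $\partial^*h+Z_h^\perp=\partial^*h$, so $Z_h^\perp\subset X^*$. Then (i) follows as in the proof of Theorem 3(b). □

*Remark 5* Let $T=\partial^*\delta_K$, where $K$ is a closed convex cone. A pair $(0,\varphi)$ is monotonically related to $T$ exactly when $\varphi\le0$ on $K$. Theorem 3 therefore contains the classical continuity of positive functionals when $K-K$ is closed and of finite codimension. In this sense it is a nonlinear form of property (Q) of [10]. The idea of deducing continuity from the fact that a set contains translates of sequences is known for additive functions; see Banakh and Jabłońska [1].

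*Remark 6* We do not know whether Theorem 3 holds without the (NI) assumption. Our proof uses a sum theorem, and the recent preprint [17] reports counterexamples to the sum theorem for general maximal monotone operators.

## 5 Perturbed Dual Problems

Let $F$ be a perturbation function on $X\times Y$, with value function $v(y):=\inf_xF(x,y)$. In the scheme of [10], the algebraic dual of the problem $\inf_xF(x,y)$ is
$$(AD_y)\qquad\sup\ \{\psi(y)-F^\#(0,\psi):\psi\in Y'\}.$$
Let $M(y)$ be its set of optimal solutions. The next result requires no constraint qualification and no semicontinuity of $v$.

**Proposition 2** *Let $X,Y$ be Banach spaces and $F\in\Gamma(X\times Y)$. Assume that $F^\#(0,\psi)<+\infty$ for some $\psi\in Y'$. Then $M$ is algebraically maximal. If in addition $\sup(AD_0)<+\infty$, there is $y\in Y$ such that $(AD_{ty})$ has an optimal solution for every rational $t\in(0,1]$.*

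*Proof* We have $v^\#=F^\#(0,\cdot)$. The function $k:=v^{\#\#}$ is proper and $k^\#=v^\#$, so $M=\partial k$.

Fix $(x_0,y_0)\in\operatorname{dom}F$ and form the set (1) for $F$ at this point. Let $B$ be its projection on $Y$, which is bounded and $\sigma$-convex. Equip $Z:=\mathbb R_+(B-B)$ with the complete norm of Lemma 3. By (2), $\operatorname{dom}v\subset y_0+Z$. Hence $v^\#(\psi+\zeta)=v^\#(\psi)+\zeta(y_0)$ for $\zeta\in Z^\perp$, and it follows that $k=+\infty$ outside $y_0+Z$.

Every $\psi\in\operatorname{dom}v^\#$ is bounded above on $B$, so it is continuous on $Z$. Therefore $k_0:=k(y_0+\cdot)|_Z$ belongs to $\Gamma(Z)$, and
$$M(y_0+z)=\{\psi\in Y':\psi|_Z\in\partial k_0(z)\}\quad\text{for }z\in Z.$$

Let $(y,\psi)$ be monotonically related to $M$. The graph of $M$ is nonempty and $M+Z^\perp=M$, so $y-y_0\in Z$. Theorem 2, applied to $k_0$, gives $\psi\in M(y)$.

Finally, if $k(0)<+\infty$, apply Corollary 1 to $k_0$ at $u=-y_0$ and take $y=y_0+w$. □

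## 6 Conclusion

Rockafellar's maximality theorem remains true when the topological dual of a Banach space is replaced by its algebraic dual. The reason is that the algebraic sum rule does not ask the subspace in its qualification condition to be closed. It can therefore separate any one term from the series used in Theorem 1, and this yields subgradients at a prescribed countable set of parameters along suitable segments. Examples show that this set cannot in general be uncountable, and that maximality fails in every nonnormable Fréchet space. For maximal monotone operators of type (NI), discontinuous monotone extensions exist precisely when some discontinuous functional is constant on the domain.
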